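\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{^{\rm T}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ssum}{{\sum_k}^{*}}

\begin{document}

\title{Exact Conditions for the Efficiency of\\ Kernel Ridge Regression Imputation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kernel ridge regression is a convenient way to impute outcomes that are missing at random. The efficiency theory for the imputed mean assumes that the regression function lies in the Hilbert space of the kernel and that the ridge parameter is fixed in advance. We remove both restrictions for Sobolev kernels and prove converses. Suppose that the regression function and the inverse propensity score have smoothness $s$ and $t$ in dimension $d$. Apart from a logarithmic strip next to interpolation, we determine exactly which ridge parameters give an efficient estimator. This range is nonempty when $2s+t\ge d$ and $s+t>d/2$. For the ridge parameter chosen by marginal likelihood, we give a necessary and sufficient condition on the propensity score. On the Sobolev scale, this choice is efficient if and only if $s\ge d/4$ and $t>d/2$. It also gives a rate-optimal regression fit and a consistent variance estimator. Generalized cross-validation, in contrast, can lose $\sqrt n$-consistency.
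\end{abstract}

\section{Introduction}

Item nonresponse is usually handled by replacing each missing outcome with a prediction from the covariates. A nonparametric predictor protects against model misspecification, but its smoothing bias passes into the imputed mean. Valid inference requires this bias to be smaller than $n^{-1/2}$. \citet{cheng} and \citet{hahn} showed that this is possible with kernel smoothers and series estimators.

\citet{wk} studied imputation by kernel ridge regression (KRR) in a Sobolev space $\cH$ of order $\ell>d/2$. Their Theorem 1 states that the imputed mean is efficient if the regression function $m$ belongs to $\cH$ and the ridge parameter is $\lambda\asymp n^{1-\ell}$. \citet{hmz} established the efficiency of KRR plug-in estimators for constant $\lambda$, again with $m\in\cH$. They suggested that a smooth inverse propensity score could compensate for $m\notin\cH$, and deferred that case. \citet{mou} obtained instance-optimal risk bounds without overlap, and \citet{tuo} treated general linear functionals, both in the well-specified case.

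More is known for other estimators. Let $s$ and $t$ be the smoothness of $m$ and of the inverse propensity score. For series imputation, the conditions of \citet{handing} amount to $s+t>d$ under the usual approximation rates. \citet{nr} gave sharper upper bounds for cross-fitted series estimators, which contain analogues of the two bias terms found below; see also \citet{cjm} on bias caused by leverage. In H\"older models, higher-order corrections achieve efficiency for $s+t>d/2$ \citep{liu}, and no estimator is uniformly $\sqrt n$-consistent for $s+t<d/2$ \citep{robins09}. These results do not say how much smoothness uncorrected KRR imputation needs.

In practice $\lambda$ is estimated, and \citet{wk} use generalized cross-validation (GCV). For partial splines, \citet{rice} found that prediction-optimal smoothing can bias the parametric component, and \citet{chenshiau} studied modified estimators that tolerate GCV. Marginal likelihood smooths less than GCV when the truth is very smooth \citep{wahba}, and its adaptive rates in white noise are known \citep{szabo}. Smoothness $d/2$ of the representer of a functional is a familiar sufficient condition in Bayesian theory \citep{cn,ray}, and adaptive priors can bias linear functionals \citep{cr}. We know of no efficiency theorem for KRR imputation with an estimated $\lambda$.

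In this paper, we keep the estimator of \citet{wk}, with no sample splitting, bias correction or propensity model, and with no smoothness of the covariate density. We first find the ridge parameters that make it efficient when $m$ may lie outside $\cH$. For $d=1$, their choice of $\lambda$ works whenever $s+t\ge1$. For $d\ge2$ it can fail even when $m\in\cH$, so their theorem needs a different $\lambda$ there. We then characterize the propensity scores for which marginal likelihood tuning is efficient.

Section 2 describes the estimator and its tuning. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendix.

\section{Proposed Method}

Let $(x_i,\delta_i,y_i)$, $i=1,\dots,n$, be independent copies of $(X,\delta,Y)$, where $y_i$ is recorded only when $\delta_i=1$. We assume that $\delta$ and $Y$ are independent given $X$. The target is $\theta=E(Y)$. Write
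\[
m(x)=E(Y\mid x),\quad \eps=Y-m(X),\quad \pi(x)=P(\delta=1\mid x),\quad r=1/\pi-1 .
\]
Let $W^s$ be the $L^2$-Sobolev space of real order $s\ge0$ on the $d$-dimensional covariate space $\mathcal X$. Fix $\ell>d/2$, and let $\cH$ be $W^\ell$ with any equivalent Hilbert norm and reproducing kernel $K$. We write the ridge parameter as $\lambda=n\tau$ with $0<\tau\le1$, and define
\begin{align*}
\wh m_\tau&=\argmin_{h\in\cH}\Big[\sum_{i=1}^n\delta_i\{y_i-h(x_i)\}^2+n\tau\|h\|_\cH^2\Big],\\
\wh\theta_I(\tau)&=\frac1n\sum_{i=1}^n\{\delta_iy_i+(1-\delta_i)\wh m_\tau(x_i)\}.
\end{align*}
The effective dimension of the fit is of order
\[
D(\tau)=\tau^{-\alpha},\qquad \alpha=d/(2\ell)<1 .
\]

Let $\bK$ be the Gram matrix of the $n_1$ respondents and $y$ their outcome vector. Put
\[
A_\tau=\bK(\bK+n\tau I)^{-1},\qquad R_\tau=I-A_\tau,\qquad \Gamma(\tau)=\log\det\{I+\bK/(n\tau)\}.
\]
Given a working variance $\wh\kappa>0$, the marginal likelihood choice $\wh\tau$ is any measurable minimizer over $(0,1]$ of
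\begin{equation}\label{ml}
L(\tau)=y\T R_\tau y+\wh\kappa\,\Gamma(\tau).
\end{equation}
It maximizes the likelihood of the working model $y\sim N[0,\wh\kappa\{I+\bK/(n\tau)\}]$. We do not assume that this model holds.

For variance estimation we use the weights implied by the fit, as in \citet{hmz}. Let
\[
w(x)=(\bK+n\tau I)^{-1}\{K(x_i,x)\}_{i:\delta_i=1},\qquad \wh r=\sum_{j:\delta_j=0}w(x_j),
\]
so that $\wh\theta_I(\tau)=n^{-1}\sum_i\delta_i(1+\wh r_i)y_i$. With $\tau=\wh\tau$, set
\[
\wh\eta_i=\wh m_{\wh\tau}(x_i)+\delta_i(1+\wh r_i)\{y_i-\wh m_{\wh\tau}(x_i)\},\qquad
\wh V=\frac1{n(n-1)}\sum_{i=1}^n(\wh\eta_i-\bar\eta)^2,
\]
where $\bar\eta$ is the mean of the $\wh\eta_i$. This is the linearization estimator of \citet{wk}, without their separate density ratio fit.

\section{Main Theory}

We use the following assumptions.
\begin{description}
\item[{[A1]}] $\mathcal X$ is a bounded Lipschitz domain or a torus, and $X$ has a density $f$ that is bounded above and away from zero.
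\item[{[A2]}] $m\in L^2$, and $E(\eps^4\mid X)$ is bounded.
\item[{[A3]}] $\pi$ is bounded away from zero.
\item[{[A4]}] $\wh\kappa\to\kappa$ in probability, where $0<\kappa<\infty$ and $V(Y\mid X)\le\kappa$ almost surely.
\end{description}
Assumption [A1] takes the place of the eigenfunction condition of \citet{wk}. Assumption [A4] concerns only marginal likelihood tuning. For a binary outcome one can take $\wh\kappa=1/4$.

Let $\ip gh=E\{\delta g(X)h(X)\}$, with norm $\|\cdot\|$. This norm is equivalent to the usual $L^2$ norm. The next lemma therefore collects standard facts on Sobolev embeddings and interpolation \citep{et,triebel}.

\begin{lemma}\label{mercer}
Under [A1] and [A3], $K(x,z)=\sum_j\mu_j\phi_j(x)\phi_j(z)$, where $\{\phi_j\}$ is an orthonormal basis for $\ip\cdot\cdot$ and the decreasing eigenvalues satisfy $\mu_j\asymp j^{-1/\alpha}$. Moreover,
\[
\|h\|_\infty\le C\|h\|^{1-\alpha}\|h\|_\cH^\alpha,\qquad
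\|g\|_{W^s}^2\asymp\sum_j\mu_j^{-s/\ell}\ip g{\phi_j}^2\quad(0\le s\le\ell).
\]
The constants depend on $f$ and $\pi$ only through their bounds.
\end{lemma}

Let $\eta_i=m(x_i)+\delta_i\eps_i/\pi(x_i)$ and $\wt\theta_I=n^{-1}\sum_i\eta_i$. We call $\wh\theta_I$ \emph{efficient} if
\[
\sqrt n(\wh\theta_I-\wt\theta_I)=o_p(1).
\]
This is the conclusion of Theorem 1 of \citet{wk}. It implies that $\sqrt n(\wh\theta_I-\theta)$ converges in law to $N(0,\sigma^2)$, where $\sigma^2=V\{m(X)\}+E\{V(Y\mid X)/\pi(X)\}$ is the semiparametric bound.

\subsection{The range of efficient ridge parameters}

\begin{theorem}\label{t1}
Assume [A1]--[A3], $m\in W^s$ and $1/\pi\in W^t$, with $0\le s\le\ell$ and $0\le t<\ell$. Let $\tau_n$ depend on the data in any way, and put $D_n=D(\tau_n)$. If $D_n\log n=o_p(n)$ and
\begin{equation}\label{window}
D_n^{1-s/d}=O_p(n^{1/2}),\qquad D_n^{-(s+t)/d}=O_p(n^{-1/2}),
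\end{equation}
then $\wh\theta_I(\tau_n)$ is efficient. For deterministic $\tau_n$, a bounded conditional variance can replace the fourth moment in [A2].
\end{theorem}

The second condition in \eqref{window} controls the regularization bias. The first controls a bias caused by the leverage of each respondent on its own fitted value. The conditions of the theorem can be met exactly when
\begin{equation}\label{region}
2s+t\ge d\quad\text{and}\quad s+t>d/2 .
\end{equation}
A constant $\lambda$ works if $s+t\ge\ell$ and $s\ge d-\ell$. For Sobolev kernels, this includes the well-specified case $(s,t)=(\ell,0)$ and confirms the suggestion of \citet{hmz}. The choice $\lambda\asymp n^{1-\ell}$ has $D_n\asymp n^{d/2}$. For $d=1$ it works whenever $s+t\ge1$.

For the converse we use the \emph{periodic model}. Here $\mathcal X$ is the torus $(\mathbb R/2\pi\mathbb Z)^d$ with normalized Lebesgue measure, and $\eps$ is $N(0,1)$ and independent of $(X,\delta)$. The norm is $\|h\|_\cH^2=\sum_{\omega\in\mathbb Z^d}(1+|\omega|^2)^\ell|h[\omega]|^2$, where $h[\omega]$ is a Fourier coefficient.

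\begin{theorem}\label{t2}
Consider the periodic model with deterministic $\tau_n$, and $s,t$ as in Theorem \ref{t1}.
\begin{enumerate}
\item[(a)] Suppose $D_n\log n=o(n)$ and one of the conditions in \eqref{window} fails. Then $\wh\theta_I(\tau_n)$ is not efficient under some fixed law satisfying [A1]--[A3], with $f$ continuous, $m\in W^s$ and $1/\pi\in W^t$.
\item[(b)] Suppose $\limsup D_n/n>0$. Then $\wh\theta_I(\tau_n)$ is not efficient for $f=1$, $m=0$ and $\pi=1/2$.
\end{enumerate}
\end{theorem}

Thus \eqref{region} is the exact smoothness requirement for deterministic tuning, if we set aside the strip $n/\log n\lesssim D_n\ll n$. Part (b) applies to $\lambda\asymp n^{1-\ell}$ for every $d\ge2$, under a law that satisfies all the assumptions of \citet{wk}. Their proof uses the eigenvalue decay $j^{-2\ell}$, which corresponds to $d=1$.

\subsection{Tuning by marginal likelihood}

For $g\in L^2$, define
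\[
F_g(\tau)=\min_{h\in\cH}\{\|g-h\|^2+\tau\|h\|_\cH^2\}=\sum_j\frac{\tau}{\mu_j+\tau}\ip g{\phi_j}^2 ,
\]
and put $\rho_k=\{2^{\alpha k}F_r(2^{-k})\}^{1/2}$. We consider two conditions on the propensity score:
\[
\text{(B)}\quad\sup_k\rho_k<\infty,\qquad\qquad
\text{(D)}\quad\lim_{J\to\infty}\sum_{k=J}^{2J}\rho_k=0 .
\]
By real interpolation, (B) says that $1/\pi$ belongs to the Besov space $B^{d/2}_{2,\infty}$. The Dini-type condition (D) implies (B). It holds if $1/\pi\in B^{d/2}_{2,1}$, and hence if $1/\pi\in W^t$ for some $t>d/2$.

\begin{theorem}\label{t3}
Assume [A1]--[A4] and $m\ne0$. Suppose that either
\begin{enumerate}
\item[(i)] $m\in W^{d/4}$ and (D) holds, or
\item[(ii)] $m\in\cH$ and (B) holds.
\end{enumerate}
Then $\wh\theta_I(\wh\tau)$ is efficient and $n\wh V\to\sigma^2$ in probability. Moreover, $\|\wh m_{\wh\tau}-m\|=O_p(n^{-s/(2s+d)})$ for every $s\in(0,\ell]$ such that $m\in W^s$.

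If $V(Y\mid X)$ is a positive constant, these conclusions also hold for a minimizer of the profile criterion $n_1\log(y\T R_\tau y)+\Gamma(\tau)$ over $\{\tau\le1:D(\tau)\le n/\log^2n\}$, which needs no working variance.
\end{theorem}

A single fit thus adapts to the smoothness of $m$ and gives valid, efficient intervals for $\theta$. This is an adaptive form of the plug-in property of \citet{br}. Case (i) allows $m$ to be unbounded and discontinuous. It also includes pairs $(s,t)$ that violate the product-rate condition $st>d^2/4$, which is usual for doubly robust estimators with rate-optimal nuisance fits. The next theorem shows that the three smoothness conditions cannot be weakened. A set is \emph{residual} if it contains a countable intersection of dense open sets.

\begin{theorem}\label{t4}
Assume [A1] and [A3]. Let $\eps$ be $N(0,1)$ and independent of $(X,\delta)$, and take $\wh\kappa=1$. Then $\wh\theta_I(\wh\tau)$ fails to be efficient
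\begin{enumerate}
\item[(a)] for a residual set of $m\in W^s$, if (D) fails and $0\le s<\ell$;
\item[(b)] for a residual set of $m\in\cH$, if (B) fails;
\item[(c)] for a residual set of pairs $(f,m)\in\mathcal F\times W^s$, in the periodic model with $\pi=1/2$ and $0\le s<d/4$. Here $\mathcal F$ is the set of positive continuous densities with the uniform metric.
\end{enumerate}
\end{theorem}

Parts (a) and (b) hold for each fixed domain, kernel, density and propensity score. Hence, for $d/4\le s<\ell$, the estimator is efficient for all nonzero $m\in W^s$ if and only if (D) holds. It is efficient for all nonzero $m\in\cH$ if and only if (B) holds. A nonconstant step function $\pi$ in dimension one separates the two cases.

On the torus, $r(x)=2+\sum_{i\ge1}i^{-1}2^{-id/2}\cos(2^ix_1)$ is positive, lies in $W^{d/2}$, and has $\rho_k\gtrsim1/k$, so (D) fails. In the periodic model with $s<\ell$, marginal likelihood tuning is therefore efficient under all laws with $0\ne m\in W^s$ and $1/\pi\in W^t$ if and only if
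\[
s\ge d/4\quad\text{and}\quad t>d/2 .
\]

Finally, Theorem \ref{t3} has no counterpart for GCV. The mechanism is the one found by \citet{rice}.

\begin{proposition}\label{gcv}
Assume [A1]--[A3], and let $V(Y\mid X)$ be a positive constant. Let $\tau_{\rm G}$ minimize
\[
{\rm GCV}(\tau)=|R_\tau y|^2/(1-\tr A_\tau/n_1)^2
\]
over a deterministic range $[\tau_{\min},1]$ with $D(\tau_{\min})=o(n)$. If $m=\phi_j$ and $\ip r{\phi_j}\neq0$, then $\sqrt n|\wh\theta_I(\tau_{\rm G})-\theta|\to\infty$ in probability. Such a $j$ exists whenever $P(\delta=0)>0$.
\end{proposition}

\section{Discussion}

We have given matching sufficient and necessary conditions for the efficiency of KRR imputation, with a prescribed ridge parameter and with marginal likelihood tuning. When the propensity score is smooth enough, they support marginal likelihood over GCV. When it is rough, the ridge parameter should be chosen by Theorem \ref{t1}. The results are asymptotic, and we report no numerical study.

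Some questions remain. Theorems \ref{t1} and \ref{t2} do not decide the strip $n/\log n\lesssim D_n\ll n$. Theorems \ref{t2} and \ref{t4}(c) are proved in the periodic model, and the leverage bias is exhibited with a density that is only continuous. A smooth density may allow smaller $s$. Our converses concern KRR imputation, and the higher-order estimators cited in Section 1 need less smoothness. Product kernels and Gaussian kernels are not covered.

\appendix
\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\subsection*{A. Preliminary results}

Write $P_n$ and $P$ for sample and population means, $\ip gh_n=P_n\delta gh$, and $\xi=1-\delta/\pi(X)$. When a matrix acts on a function, the function is identified with its values at the respondents. The \emph{design} is $\{(x_i,\delta_i)\}_{i\le n}$, and ``w.h.p.'' means with probability tending to one. In the lemmas, $f$, $m$ and other deterministic functions may depend on $n$, provided that the assumptions hold uniformly and $\|m\|$ is bounded.

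Let $g_\tau$ attain $F_g(\tau)$, and put $\cR_\tau g=g-g_\tau$. The operator $\cR_\tau$ has eigenvalues $\tau/(\mu_j+\tau)$. By Lemma \ref{mercer} and dominated convergence, for $g\in W^s$,
\begin{equation}\label{approx}
\|\cR_\tau g\|^2\le F_g(\tau)=O\{D(\tau)^{-2s/d}\}\quad(\tau\to0),\quad\text{with $o$ in place of $O$ if }s<\ell.
\end{equation}
Let $H_\tau g$ be the KRR fit to the responses $g(x_i)$. It attains
\[
\wh F_g(\tau)=\min_h\{\|g-h\|_n^2+\tau\|h\|_\cH^2\}=\ip g{R_\tau g}_n .
\]
This is increasing in $\tau$, and $E\wh F_g(\tau)\le F_g(\tau)$. For $\tau'\le\tau$, evaluate the quadratic objective for $\tau'$ at $g_\tau$. This gives
\begin{equation}\label{incr}
\|g_\tau-g_{\tau'}\|^2+\tau'\|g_\tau-g_{\tau'}\|_\cH^2\le F_g(\tau)-F_g(\tau'),
\end{equation}
and likewise for $H_\tau g$, $\|\cdot\|_n$ and $\wh F_g$.

Let $\psi_\tau=(\{\mu_j/(\mu_j+\tau)\}^{1/2}\phi_j)_{j\ge1}$. If $h=\psi_\tau\T b$, then $\|h\|^2+\tau\|h\|_\cH^2=|b|^2$. Lemma \ref{mercer} gives
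\begin{equation}\label{sup}
\|h\|_\infty^2\le CD(\tau)(\|h\|^2+\tau\|h\|_\cH^2),\qquad |\psi_\tau(x)|^2\le CD(\tau).
\end{equation}
Define
\[
G_\tau=I+(P_n-P)\delta\psi_\tau\psi_\tau\T,\qquad v_\tau=P_n\xi\psi_\tau,\qquad u_\tau(g)=(P_n-P)\delta\psi_\tau\cR_\tau g,
\]
and $U_\tau(g)=v_\tau\T G_\tau^{-1}u_\tau(g)$. Then $\|h\|_n^2+\tau\|h\|_\cH^2=b\T G_\tau b$. The normal equations give $H_\tau g=\psi_\tau\T G_\tau^{-1}P_n\delta\psi_\tau g$ and $g_\tau=\psi_\tau\T P\delta\psi_\tau g$. Hence
\begin{equation}\label{normal}
P_n\delta\psi_\tau g=G_\tau P\delta\psi_\tau g+u_\tau(g),\qquad H_\tau g-g_\tau=\psi_\tau\T G_\tau^{-1}u_\tau(g).
\end{equation}

A deterministic range $[\tau_*,\tau^*]\subset(0,1]$ is \emph{admissible} if $D_*=D(\tau_*)$ satisfies $D_*\log n=o(n)$. Let $I_k=(2^{-k-1},2^{-k}]$, and let $\sum^*_k$ run over those $k$ for which $I_k$ meets the range. For $\tau\in I_k$ and $z=2^{-k}$,
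\begin{equation}\label{series}
\frac1{\mu+\tau}=\frac1{\mu+z}\sum_{p\ge0}\Big(1-\frac\tau z\Big)^p\Big(\frac z{\mu+z}\Big)^p,\qquad
\cR_\tau=\frac\tau z\sum_{p\ge0}\Big(1-\frac\tau z\Big)^p\cR_z^{p+1}.
\end{equation}
The coefficients that depend on $\tau$ are at most $2^{-p}$.

We use two published inequalities. The first is the operator Bernstein inequality \citep{minsker}. If $Z_i$ are independent and identically distributed centered self-adjoint operators, with $\|Z_i\|\le B$, $\|EZ_i^2\|\le B$, $\tr EZ_i^2\le B^2$ and $2\le B\le n/\log n$, then $\|P_nZ\|=O_p\{(B\log n/n)^{1/2}\}$. The second follows from Theorem 10.2 of \citet{bill}. Let $Z$ be a continuous process on an interval, and let $V$ be continuous and monotone with values in $[0,\bar V]$. If $EZ(\tau)^2\le\bar V$ and $E|Z(\tau)-Z(\tau')|^4\le|V(\tau)-V(\tau')|^2$, then
\begin{equation}\label{max}
P(\sup|Z|>x\bar V^{1/2})\le C/x^2 .
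\end{equation}

\begin{lemma}\label{design}
Assume [A1] and [A3].
\begin{enumerate}
\item[(a)] For an admissible range, $\sup_{\tau\ge\tau_*}\|G_\tau-I\|=O_p\{(D_*\log n/n)^{1/2}\}$ and $\|P_n\psi_{\tau_*}\psi_{\tau_*}\T\|=O_p(1)$.
\item[(b)] $E\sup_{I_k}|v_\tau|^2\le C2^{\alpha k}/n$ and $E\sup_{I_k}|u_\tau(g)|^2\le C2^{\alpha k}\|\cR_{2^{-k}}g\|^2/n$.
\item[(c)] For every design and $\tau\le1$, $\tr A_\tau\le\Gamma(\tau)\le CD(\tau)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Apply the Bernstein inequality at $\tau_*$ with $B=CD_*$, using \eqref{sup} and $P\psi_\tau\psi_\tau\T\preceq CI$. For larger $\tau$, $\psi_\tau$ is a diagonal contraction of $\psi_{\tau_*}$.

(b) On $I_k$, $\psi_\tau$ is $\psi_z$ multiplied by a diagonal operator of norm at most $\sqrt2$. The bound for $v_\tau$ follows from \eqref{sup}. By \eqref{series},
$\sup_{I_k}|u_\tau(g)|\le\sqrt2\sum_p2^{-p}|(P_n-P)\delta\psi_z\cR_z^{p+1}g|$.
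Each norm in this sum has second moment at most $CD(z)\|\cR_zg\|^2/n$.

(c) The first inequality is $x/(1+x)\le\log(1+x)$. Also $\Gamma(\tau)=\sum_j\log(1+\mu_j/\tau)+\log\det G_\tau$. The sum is $O\{D(\tau)\}$, and $\log\det G_\tau\le\tr(G_\tau-I)\le P_n\delta|\psi_\tau|^2$.
\end{proof}

\begin{lemma}\label{expansion}
Assume [A1]--[A3]. Uniformly over an admissible range,
\begin{enumerate}
\item[(a)] $\wh\theta_I(\tau)-\wt\theta_I=-\ip r{R_\tau y}_n+U_\tau(m)+O_p[n^{-1/2}\{F_m(\tau^*)+D_*/n\}^{1/2}]$;
\item[(b)] $U_\tau(g)=O_p(n^{-1}\sum_k^*2^{\alpha k}\|\cR_{2^{-k}}g\|)$;
\item[(c)] $\ip r{R_\tau g}_n=\ip r{\cR_\tau g}+O_p(n^{-1/2}\sum_k^*2^{\alpha k/2}\|\cR_{2^{-k}}g\|)$.
\end{enumerate}
Moreover, for any deterministic $\tau^*$ and $p=1,2$,
\begin{enumerate}
\item[(d)] $\sup_{\tau\le\tau^*}|\ip g{R_\tau^p\eps}_n|=O_p(n^{-1/2})\|R_{\tau^*}g\|_n=O_p[\{F_g(\tau^*)/n\}^{1/2}]$.
\end{enumerate}
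\end{lemma}

\begin{proof}
Given the design, $E(b\T\eps)^4\le C|b|^4$ for every vector $b$. The matrices $R_\tau$ commute and increase with $\tau$. Thus, for $\tau'\le\tau$,
$\|(R_\tau^p-R_{\tau'}^p)g\|_n^2\le\|R_\tau^pg\|_n^2-\|R_{\tau'}^pg\|_n^2$.
Part (d) follows from \eqref{max} and $\|R_\tau g\|_n^2\le\wh F_g(\tau)$.

For (a), use $\xi=1-\delta-\delta r$ and \eqref{normal} to obtain
\[
\wh\theta_I(\tau)-\wt\theta_I+\ip r{R_\tau y}_n=P_n\xi(\wh m_\tau-m)=P_n\xi(m_\tau-m)+P_n\xi H_\tau\eps+U_\tau(m).
\]
Consider the first term on the right. For $\tau_*\le\tau'\le\tau$ and $h=m_\tau-m_{\tau'}$, \eqref{incr} and \eqref{sup} give
\[
E(\sqrt nP_n\xi h)^4\le C(\|h\|^4+\|h\|^2\|h\|_\infty^2/n)\le C\{F_m(\tau)-F_m(\tau')\}^2.
\]
By \eqref{max}, this term is uniformly $O_p[\{F_m(\tau^*)/n\}^{1/2}]$.

For the second term, let $K_x=K(x,\cdot)$, $\wh T=P_n\delta K_X\otimes K_X$ and $h=P_n\xi K_X$. Then $P_n\xi H_\tau\eps=\ip{q_\tau}\eps_n$, where $q_\tau=(\wh T+\tau)^{-1}h$. Put $V(\tau)=\ip h{q_\tau}_\cH=v_\tau\T G_\tau^{-1}v_\tau$. Diagonalizing $\wh T$ shows that $\|q_\tau\|_n^2\le V(\tau)$ and $\|q_\tau-q_{\tau'}\|_n^2\le V(\tau')-V(\tau)$. Lemma \ref{design} gives $V(\tau_*)=O_p(D_*/n)$. Applying \eqref{max} given the design proves (a).

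Part (b) follows from Lemma \ref{design} and the Cauchy--Schwarz inequality on each $I_k$.

For (c), \eqref{normal} gives the identity
\begin{equation}\label{biasid}
\ip r{R_\tau g}_n=\ip r{\cR_\tau g}+(P_n-P)\delta(\cR_\tau r)(\cR_\tau g)-u_\tau(r)\T G_\tau^{-1}u_\tau(g).
\end{equation}
The last term obeys the bound in (b), which suffices because $D_*\le n$. Since $\cR_z^{p+1}r=r-\sum_{i=0}^p(\cR_z^ir)_z$, \eqref{sup} gives $\|\cR_z^{p+1}r\|_\infty\le C(p+1)D(z)^{1/2}$. Expand both factors of the middle term by \eqref{series}. Its expected absolute supremum over $I_k$ is then at most $Cn^{-1/2}2^{\alpha k/2}\|\cR_{2^{-k}}g\|$.
\end{proof}

\subsection*{B. Proof of Theorem \ref{t1}}

With probability arbitrarily close to one, $\tau_n$ lies in an admissible range with $\tau^*\to0$, $D_*^{1-s/d}=O(n^{1/2})$ and $D(\tau^*)^{-(s+t)/d}=O(n^{-1/2})$. We bound the terms of Lemma \ref{expansion}(a) uniformly over this range. The remainder is $o_p(n^{-1/2})$. Put $s'=\min(s,d/2)<\ell$. By \eqref{approx} and Lemma \ref{expansion}(b),
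\[
U_\tau(m)=o_p(D_*^{1-s'/d}/n)=o_p(n^{-1/2}).
\]
Lemma \ref{expansion}(d) gives $\ip r{R_\tau\eps}_n=o_p(n^{-1/2})$. Finally, since $t<\ell$,
\[
|\ip r{R_\tau m}_n|\le\{\wh F_r(\tau^*)\wh F_m(\tau^*)\}^{1/2}=o_p\{D(\tau^*)^{-(s+t)/d}\}=o_p(n^{-1/2}).
\]
Fourth moments entered only through \eqref{max}. For deterministic $\tau_n$, Chebyshev's inequality replaces it. \qed

\subsection*{C. Proof of Theorem \ref{t2}}

We first show how failure along a sequence of laws gives failure under a fixed law.

\begin{lemma}\label{baire}
Fix $\pi$ and a tuning rule, and let the errors be $N(0,1)$. Let the parameter be $m\in W^s$ with $f$ fixed, or $(f,m)\in\mathcal F\times W^s$. Suppose there is $c>0$ with the following property. Each point of a dense set is the limit of parameters, indexed by a sequence of sample sizes $n\to\infty$, under which $\sqrt n|\wh\theta_I-\wt\theta_I|>c$ w.h.p. Then efficiency fails on a residual, and hence dense, set.
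\end{lemma}

\begin{proof}
For fixed $n$, the law of the data is continuous in the parameter in total variation, and $\wt\theta_I$ is continuous in probability. So the set $O_n$ on which $P(\sqrt n|\wh\theta_I-\wt\theta_I|>c)>1/2$ is open. Each $\bigcup_{n\ge n_0}O_n$ is dense, and efficiency fails on their intersection. Both parameter spaces are Baire spaces.
\end{proof}

The next lemma bounds the leverage bias from below. Take the periodic model with $\pi=1/2$, so that $r=1$. Fix $m^\circ\in\cH$ and a density $f^\circ\in\mathcal F$ that is constant on an open ball $B_3$. Such pairs are dense in $\mathcal F\times W^s$. By translation, center $B_3$ at the origin, and take concentric balls $B_1\Subset B_2\Subset B_3$. Fix a smooth even $\chi$ supported in $B_1$, with $0\le\chi\le1$ and $\chi(0)=1$. For an integer $N$ and $0<\gamma<1$, set
\[
\zeta(x)=\chi(x)\sin(Nx_1),\qquad f=f^\circ(1+\gamma\zeta),\qquad m=m^\circ+a\zeta .
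\]
Here $f$ is a density because $\zeta$ is odd, and $\|\zeta\|_{W^s}\le CN^s$.

\begin{lemma}\label{leverage}
Let $\tau^*=N^{-2\ell}=o(n^{-1/2})$ and $\tau_*=\tau^*/M$ with $M\ge1$. Suppose $0<a\to0$ and
\begin{equation}\label{gam}
M^2\{\gamma^2+N^{-d/2}+(D_*\log n/n)^{1/2}\}=o(\gamma).
\end{equation}
Then $\tau^*\|\zeta_{\tau^*}\|_\cH^2\ge c$ for large $n$ and, uniformly over $[\tau_*,\tau^*]$,
\[
\wh\theta_I(\tau)-\wt\theta_I\ge ca\gamma N^d/(Mn)-o_p(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
Condition \eqref{gam} implies that the range is admissible, that $\gamma\to0$ and $N\to\infty$, and that $\tau^*\le\gamma^2$ for large $n$.

\emph{Step 1: reduction to an integral.} The normal equations give $\ip1{R_\tau y}_n=\tau\ip1{\wh m_\tau}_\cH=\tau\int\wh m_\tau$. W.h.p., $\|\wh m_\tau\|^2\le2(\|\wh m_\tau\|_n^2+\tau\|\wh m_\tau\|_\cH^2)\le2\|y\|_n^2$. So this term is $o_p(n^{-1/2})$. By Lemma \ref{expansion}(b), $U_\tau(m^\circ)=O_p(D_*^{1/2}/n)$. Thus
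\[
\wh\theta_I(\tau)-\wt\theta_I=aU_\tau(\zeta)+o_p(n^{-1/2}).
\]
By Lemma \ref{design}, replacing $G_\tau^{-1}$ with $I$ changes $U_\tau(\zeta)$ by $O_p\{(D_*/n)(D_*\log n/n)^{1/2}\}$.

On $I_k$, \eqref{series} writes $v_\tau\T u_\tau(\zeta)$ as a double series with coefficients at most $2^{-p-p'}$. Its terms have the form $n^{-2}\sum_{i,j}a_i\T b_j$ and do not depend on $\tau$. The pairs $(a_i,b_i)$ are independent and centered, with $|a_i|^2\le C2^{\alpha k}$, $Ea_ia_i\T\preceq CI$ and $E|b_i|^2\le C2^{\alpha k}$. The diagonal and off-diagonal parts have variances $O(2^{2\alpha k}/n^3)$ and $O(2^{\alpha k}/n^2)$. Summing over $p,p',k$ shows that $v_\tau\T u_\tau(\zeta)$ is uniformly within $O_p(D_*^{1/2}/n)$ of its mean.

For the rest of the proof, write $p=f/2$, $k(x,z)=\psi_\tau(x)\T\psi_\tau(z)$, $e=\cR_\tau\zeta$ and $D=D(\tau)$. Since $\xi\delta=-\delta$, that mean is $-n^{-1}\int k(x,x)e(x)p(x)\,dx$.

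\emph{Step 2: comparison with a constant density.} Write $p=p^\circ+\gamma p^\circ\zeta+q$, where $p^\circ$ is constant and $q$ vanishes on $B_3$. Let $\Lambda$ be the Fourier multiplier $(1+|\omega|^2)^\ell$. Then $k$ is the kernel of $\cG=(p+\tau\Lambda)^{-1}$ on $L^2(dx)$. The operator $\cG^\circ=(p^\circ+\tau\Lambda)^{-1}$ is convolution with $k^\circ$, where $k^\circ[\omega]=\{p^\circ+\tau(1+|\omega|^2)^\ell\}^{-1}$. Both operators have bounded norm, $\|k(x,\cdot)\|_2^2+\|k^\circ\|_2^2+k^\circ(0)\le CD$, and
\begin{equation}\label{res}
\cG=\cG^\circ-\cG(p-p^\circ)\cG^\circ .
\end{equation}
The $j$th derivatives of $k^\circ[\omega]$ in $\omega$ are $O\{\tau(1+|\omega|)^{2\ell-j}\}$ for $j\ge1$. Take $j>2\ell+d/2$. Parseval's identity for the $j$th differences gives $\|(e^{ix_l}-1)^jk^\circ\|_2=O(\tau)$ for each coordinate $l$. So $k^\circ$ has $L^2$ norm $O(\tau)=O(\gamma^2)$ outside any fixed neighborhood of the origin.

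For $x\in B_2$, it follows from \eqref{res} that $\|k(x,\cdot)-k^\circ(x-\cdot)\|_2\le C\gamma D^{1/2}$. Using \eqref{res} again,
\begin{equation}\label{diag}
k(x,x)=k^\circ(0)-\gamma p^\circ\{(k^\circ)^2*\zeta\}(x)+O(\gamma^2D),\qquad x\in B_2 .
\end{equation}
Next, $e=\cG\tau\Lambda\zeta$. Put $e^\circ=\cG^\circ\tau\Lambda\zeta=\zeta-p^\circ k^\circ*\zeta$, which has norm $O(\gamma^2)$ outside $B_2$. Since $\zeta e^\circ$ is supported in $B_1$, two applications of \eqref{res} give, in $L^2$,
\[
e=e^\circ-\gamma p^\circ k^\circ*(\zeta e^\circ)+O(\gamma^2).
\]
Hence $\|e-e^\circ\|_2=O(\gamma)$, and $e$ has norm $O(\gamma^2)$ outside $B_2$. Also $\int ep=\tau\ip1{\zeta_\tau}_\cH=O(\tau)$, so the constant in \eqref{diag} contributes $O(\gamma^2D)$. Therefore
\[
-\int k(x,x)\,e\,p\,dx=\gamma(p^\circ)^2\int\{(k^\circ)^2*\zeta\}\,e^\circ\,dx+O(\gamma^2D).
\]

\emph{Step 3: positivity.} The last integral equals
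\[
\sum_\omega\Big(\sum_{\omega'}k^\circ[\omega']k^\circ[\omega-\omega']\Big)(1-p^\circ k^\circ[\omega])\,|\zeta[\omega]|^2 .
\]
All terms are nonnegative. At $\omega=(N,0,\dots,0)$, the three factors are at least $cN^d$, $c/M$ and $c$. For the first, keep only $|\omega'|\le N$. As $N^d\le D_*\le MN^d$, \eqref{gam} makes all the errors in $U_\tau(\zeta)$ negligible against $\gamma N^d/(Mn)$. This proves the lower bound. Finally, at $\tau=\tau^*$,
\[
\tau\|\zeta_\tau\|_\cH^2=\int e(\zeta-e)p=p^\circ\sum_\omega p^\circ k^\circ[\omega](1-p^\circ k^\circ[\omega])|\zeta[\omega]|^2+O(\gamma)\ge c .\qedhere
\]
\end{proof}

\emph{Proof of (a).} Suppose that $D_n^{1-s/d}/\sqrt n\to\infty$ along a subsequence. Then $D_n\ge\sqrt n$ eventually, so $\tau_n=o(n^{-1/2})$. Apply Lemma \ref{leverage} with $N=\lfloor D_n^{1/d}\rfloor$, $M=2$ and $a=\gamma N^{-s}$. If $\gamma\to0$ slowly enough, then \eqref{gam} holds and $\gamma^2D_n^{1-s/d}/\sqrt n\to\infty$. So $\sqrt n(\wh\theta_I-\wt\theta_I)\to\infty$ in probability, while $(f,m)\to(f^\circ,m^\circ)$. Lemma \ref{baire} applies.

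Now suppose that the first condition in \eqref{window} holds and that $\sqrt nD_n^{-(s+t)/d}\to\infty$ along a subsequence. If $D_n$ is unbounded along it, choose sizes $n_i$ such that $N_i=\lceil D_{n_i}^{1/d}\rceil$ is strictly increasing and $4^{-i}\sqrt{n_i}N_i^{-(s+t)}\to\infty$. Set
\[
m=\sum_{i\ge1}2^{-i}N_i^{-s}\cos(N_ix_1),\qquad r=2+\sum_{i\ge1}2^{-i}N_i^{-t}\cos(N_ix_1),\qquad f=(1+r)/3 .
\]
If $D_n$ is bounded along it, take $m=1$, $r=2$ and $f=1$. In both cases $\pi f=1/3$. So $\cR_\tau$ is a Fourier multiplier with values in $[0,1]$, and $\|\cR_\tau r\|_\infty\le3$. The middle term of \eqref{biasid} is then $O_p(n^{-1/2})$. Its last term and $U_{\tau_n}(m)$ are $O_p(D_n^{1-s/d}/n)$. Lemma \ref{expansion} gives
\[
\wh\theta_I(\tau_n)-\wt\theta_I=-\ip r{\cR_{\tau_n}m}+O_p(n^{-1/2}).
\]
The inner product is at least $c4^{-i}N_i^{-(s+t)}$ at $n=n_i$ in the first case, and at least $c$ in the second. Efficiency fails in both.

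\emph{Proof of (b).} Pass to a subsequence with $D_n\ge cn$, and suppose that efficiency holds. Given the design, $\wh\theta_I-\wt\theta_I=\ip{\wh r-1}\eps_n$ is normal, so $|\wh r-1|^2=o_p(n)$. Replace each nonrespondent covariate $x_j$ with an independent copy $x_j'$, and put $\Delta_j=w(x_j)-w(x_j')$. Then $|\sum_j\Delta_j|^2=o_p(n)$. Given the $\delta_i$ and the respondent covariates, the $\Delta_j$ are independent, identically distributed and symmetric. For random signs, the Paley--Zygmund inequality gives $P(|\sum\pm\Delta_j|^2\ge\frac12\sum|\Delta_j|^2)\ge1/12$. Hence $\sum|\Delta_j|^2=o_p(n)$. Taking expectations of $n^{-1}\sum\min(|\Delta_j|^2,1)$, we find that $|w(x)-w(x')|=o_p(1)$ for fresh uniform points $x,x'$.

The vector $w(x)$ attains
\[
\nu_\tau(x)=\min_b\Big\{\Big\|K_x-\sum_{i:\delta_i=1}b_iK_{x_i}\Big\|_\cH^2+n\tau|b|^2\Big\},
\]
so $|g(x)-w(x)\T g|^2\le\nu_\tau(x)\|g\|_\cH^2$. If $x$ were added to the respondents, its diagonal entry in $A_\tau$ would be $\nu_\tau(x)/\{\nu_\tau(x)+n\tau\}$. By exchangeability and Lemma \ref{design}(c), its mean given $n_1<n$ is at most $CD(\tau)/(n_1+1)$. Apply this at $\tau\ge\tau_n$ with $D(\tau)/n$ an arbitrarily small constant. Since $\nu_\tau$ increases with $\tau$, we obtain $\nu_{\tau_n}(x)=O_p(n^{1-1/\alpha})$.

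Fix $M$, and let $g$ be a smooth bump of radius $(M/n)^{1/d}$ around $x$, with $g(x)=1$. Then $\|g\|_\cH^2\le C(M/n)^{1-1/\alpha}$, $\sum_i\delta_ig(x_i)^2=O_p(M)$, and $g(x')=0$ w.h.p. Thus, w.h.p.,
\[
1=g(x)-g(x')\le o_p(1)+M^{(1-1/\alpha)/2}O_p(1),
\]
where the $O_p(1)$ term does not depend on $M$. For large $M$ this is a contradiction. \qed

\subsection*{D. Proof of Theorem \ref{t3}}

Write $\bar D(\tau)=\min\{D(\tau),n\}$ and $Q(\tau)=\wh F_y(\tau)$. The definition of $\wh\tau$ and Lemma \ref{design}(c) imply that, w.h.p.,
\begin{equation}\label{opt}
Q(\wh\tau)-Q(\tau)\le\wh\kappa\,\Gamma(\tau)/n\le CD(\tau)/n\qquad\text{for all }\tau\le\wh\tau .
\end{equation}
We need two lemmas to locate $\wh\tau$. In both, $\tau_0\to0$ is deterministic.

\begin{lemma}\label{trace}
Assume [A1]--[A3]. W.h.p., $\tr A_\tau^2\ge c\bar D(\tau)$ for all $\tau\le\tau_0$. For $B_\tau=A_\tau$ or $B_\tau=2A_\tau-A_\tau^2$,
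\[
\sup_{\tau\le\tau_0}|\eps\T B_\tau\eps-E(\eps\T B_\tau\eps\mid\text{design})|/\tr A_\tau=o_p(1).
\]
\end{lemma}

\begin{proof}
Let $\varphi=(\phi_1,\dots,\phi_J)\T$, so that $|\varphi|^2\le CJ$ by \eqref{sup}. Put $Z_i=\delta_i\varphi(x_i)\varphi(x_i)\T-I$ and expand the squared Frobenius norm of $P_nZ$. The diagonal part is at most $CJ^2/n\le J/16$ if $J\le c_0n$ with $c_0$ small. The other part is a degenerate $U$-statistic with variance at most $Cn^{-2}E\delta_1\delta_2\{\varphi(x_1)\T\varphi(x_2)\}^4\le CJ^3/n^2$. By Chebyshev's inequality, w.h.p. the squared norm is at most $J/8$ for all powers of two $J\le c_0n$.

On this event, $P_n\delta\varphi\varphi\T$ has at least $J/2$ eigenvalues that are at least $1/2$. Hence $\bK/n$ has at least $J/2$ eigenvalues that are at least $\mu_J/2$. Taking the largest such $J$ with $\mu_J\ge\tau$ proves the first claim.

Now condition on the design. The form $\eps\T B_\tau\eps$ and its mean are monotone in $\tau$, and the variance is at most $C\tr B_\tau^2\le C\tr B_\tau$. Use the grid on which $\tr B_\tau=j^2$, $j\ge j_0$, together with the limit $\tau=0$. The probability of a deviation above $b\tr B_\tau$ at some grid point is at most $C/(b^2j_0)$. Between adjacent points the mean changes by $O(j)$. Since $\tr B_{\tau_0}\to\infty$ in probability and $\tr B_\tau\le2\tr A_\tau$, the second claim follows.
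\end{proof}

\begin{lemma}\label{locate}
Assume [A1]--[A4].
\begin{enumerate}
\item[(a)] There are $c_1,C>0$, not depending on $m$, with the following property. If $m=g+h$ and w.h.p. $h\T A_\tau h\le c_1\bar D(\tau)$ for all $\tau\le\tau_0$, then w.h.p.
$\bar D(\wh\tau)\le C\{D(\tau_0)+n\wh F_g(\tau_0)\}$.
\item[(b)] If $D(\tau_0)\log n=o(n)$ and $n\tau_0\|m_{\tau_0}\|_\cH^2/D(\tau_0)\to\infty$, then $\wh\tau\le\tau_0$ w.h.p.
\item[(c)] If $m$ converges in $L^2$ to a nonzero limit, then $\wh\tau=O_p(n^{-1/(1+\alpha)})=o_p(n^{-1/2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We may assume $\wh\tau\le\tau_0$. Write $A=A_{\wh\tau}$. The inequality $L(\wh\tau)\le L(\tau_0)$ says that $\wh\kappa\Gamma(\wh\tau)\le\wh\kappa\Gamma(\tau_0)+y\T(A-A_{\tau_0})y$. The matrix $A-A_{\tau_0}$ is nonnegative and is bounded above by both $R_{\tau_0}$ and $A$. Hence
\[
\{\wh\kappa\Gamma(\wh\tau)\}^{1/2}\le\{\wh\kappa\Gamma(\tau_0)\}^{1/2}+\{n\wh F_g(\tau_0)\}^{1/2}+(h\T Ah)^{1/2}+(\eps\T A\eps)^{1/2}.
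\]
By Lemmas \ref{design}(c) and \ref{trace}, w.h.p. $\tr A\asymp\bar D(\wh\tau)$ and
\[
\Gamma(\wh\tau)\ge\tr A+\tfrac12\tr A^2\ge(1+c)\tr A,\qquad \eps\T A\eps\le\{\kappa+o_p(1)\}\tr A .
\]
For small $c_1$, the last two terms on the right are at most a fixed fraction, less than one, of the left side. This proves (a).

(b) Evaluating the objective for $\tau_0/2$ at $\wh m_{\tau_0}$ gives $Q(\tau_0)-Q(\tau_0/2)\ge\tau_0\|\wh m_{\tau_0}\|_\cH^2/2$. If $\wh\tau>\tau_0$, \eqref{opt} bounds this by $CD(\tau_0)/n$. On the other hand, \eqref{normal} gives
\begin{equation}\label{fit}
\wh m_{\tau_0}-m_{\tau_0}=\psi_{\tau_0}\T b,\qquad |b|^2=|G_{\tau_0}^{-1}\{u_{\tau_0}(m)+P_n\delta\psi_{\tau_0}\eps\}|^2=O_p\{D(\tau_0)/n\}.
\end{equation}
By the hypothesis, $n\tau_0\|\wh m_{\tau_0}\|_\cH^2/D(\tau_0)\to\infty$ in probability. So $P(\wh\tau>\tau_0)\to0$.

(c) The quantity $\|m_\tau\|_\cH^2=\sum_j\mu_j\ip m{\phi_j}^2/(\mu_j+\tau)^2$ is bounded below for $\tau\le1$. Apply (b) with $n\tau_0^{1+\alpha}\to\infty$ arbitrarily slowly.
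\end{proof}

\emph{Efficiency.} In both cases $m\in W^{d/4}$, so $F_m(\tau)=o\{D(\tau)^{-1/2}\}$. Apply Lemma \ref{locate}(a) with $h=0$ and $D(\tau_0)/n^{2/3}\to0$ slowly. Together with part (c), this places $\wh\tau$ w.h.p. in a range $[\tau_*,n^{-1/2}]$ with $D_*=o(n^{2/3})$. On this range $U_\tau(m)=O_p(D_*^{3/4}/n)=o_p(n^{-1/2})$. By Lemma \ref{expansion}(a), it remains to prove
\begin{equation}\label{score}
\ip r{R_{\wh\tau}y}_n=o_p(n^{-1/2}).
\end{equation}

In case (i), let $J=\lfloor\frac12\log_2n\rfloor$, $J'=\lceil\alpha^{-1}\log_2n\rceil$ and $z_k=\min(2^{-k},\wh\tau)$. W.h.p.,
\[
R_{\wh\tau}=\sum_{k=J}^{J'-1}(R_{z_k}-R_{z_{k+1}})+R_{z_{J'}}.
\]
The $k$th difference is nonnegative definite, and it vanishes unless $2^{-k-1}<\wh\tau$. In $\ip\cdot\cdot_n$, its quadratic form is at most $\wh F_r(2^{-k})$ at $r$. By \eqref{opt}, it is at most $C2^{\alpha k}/n$ at $y$. The Cauchy--Schwarz inequality gives
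\[
\sqrt n|\ip r{R_{\wh\tau}y}_n|\le C\sum_{k=J}^{J'-1}\{2^{\alpha k}\wh F_r(2^{-k})\}^{1/2}+\{n\wh F_r(2^{-J'})\}^{1/2}\|y\|_n=O_p\Big(\sum_{k=J}^{J'}\rho_k\Big).
\]
Since $J'/J$ is bounded, (D) proves \eqref{score}.

For case (ii), let $m^\circ$ be a finite linear combination of the $\phi_j$. Then $\|\cR_\tau m^\circ\|=O(\tau)$. Lemma \ref{expansion}(c) and (d) give
\begin{equation}\label{finite}
\ip r{R_{\wh\tau}(m^\circ+\eps)}_n=O(\wh\tau)+o_p(n^{-1/2})=o_p(n^{-1/2}).
\end{equation}
Put $\tau_1=Mn^{-1/(1+\alpha)}$. On the event $\wh\tau\le\tau_1$, condition (B) gives
\[
|\ip r{R_{\wh\tau}(m-m^\circ)}_n|^2\le\tau_1\wh F_r(\tau_1)\|m-m^\circ\|_\cH^2,\qquad E\{\tau_1\wh F_r(\tau_1)\}\le CM^{1+\alpha}/n .
\]
Choose $M$ large, and then $m^\circ$ close to $m$ in $\cH$. This proves \eqref{score}.

\emph{Rate of the fit.} By Lemma \ref{locate}(a) and \eqref{approx}, $D(\wh\tau)=O_p(n^{d/(2s+d)})$. So $\wh\tau\ge\tau_0$ with probability arbitrarily close to one, when $D(\tau_0)$ is a large multiple of $n^{d/(2s+d)}$. On this event write $\wh m_{\wh\tau}-\wh m_{\tau_0}=\psi_{\tau_0}\T b$. The sample version of \eqref{incr} and \eqref{opt} give $b\T G_{\tau_0}b\le CD(\tau_0)/n$. Combining this with \eqref{fit}, \eqref{approx} and Lemma \ref{design}(a),
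\begin{equation}\label{rate}
\|\wh m_{\wh\tau}-m\|^2+P_n(\wh m_{\wh\tau}-m)^2=O_p(n^{-2s/(2s+d)}).
\end{equation}

\emph{Variance estimator.} The $\wh r_i$ are values of the function $\wh r=\psi_\tau\T G_\tau^{-1}P_n(1-\delta)\psi_\tau$ at $\tau=\wh\tau$. By \eqref{normal}, $\wh r-r_\tau=\psi_\tau\T G_\tau^{-1}\{v_\tau+u_\tau(r)\}$. Lemma \ref{design} and \eqref{sup} give
\[
\|\wh r-r_{\wh\tau}\|_n^2=O_p(D_*/n),\qquad\|\wh r-r_{\wh\tau}\|_\infty^2=O_p(D_*^2/n).
\]
By \eqref{incr} and \eqref{sup}, $r_\tau$ varies by at most $C\rho_k$ in supremum norm over $I_k$. So (B) gives $\|r_{\wh\tau}\|_\infty=O_p(\log n)$. By \eqref{series} and (B), $\sup_{\tau\le n^{-1/2}}\|\cR_\tau r\|_n=O_p(n^{-\alpha/4})$. Since $D_*=o(n^{2/3})$, it follows that
\[
P_n\delta(\wh r-r)^4=o_p(1),\qquad \|\wh r-r\|_\infty^2=o_p(n^{1/3}).
\]
Now
$\wh\eta-\eta=\xi(\wh m_{\wh\tau}-m)+\delta(\wh r-r)\eps-\delta(\wh r-r)(\wh m_{\wh\tau}-m)$.
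By [A2] and \eqref{rate} with $s=d/4$, each term has sample mean square $o_p(1)$. Hence $n\wh V\to\sigma^2$.

\emph{Profile criterion.} Let $\check\tau$ be its minimizer, let $D(\tau_0)=n/\log^2n$, and put $\wh\kappa=nQ(\check\tau)/n_1$. Then
$Q(\tau_0)\le Q(\check\tau)\le Q(\tau_0)\exp\{\Gamma(\tau_0)/n_1\}$.
Also $Q(\tau_0)=\|\eps\|_n^2+o_p(1)$, because $\wh F_m(\tau_0)=o_p(1)$ and $E\eps\T A_{\tau_0}\eps=o(n)$. So $\wh\kappa$ satisfies [A4]. By $\log x\le x-1$, $\check\tau$ minimizes \eqref{ml} over $[\tau_0,1]$. We have shown that a global minimizer lies in this interval w.h.p. Thus $\check\tau$ is itself a global minimizer w.h.p., and the results above apply. \qed

\subsection*{E. Proof of Theorem \ref{t4}}

Let $r_{(k)}$ be the projection of $r$ on $\{\phi_j:\mu_j\in I_k\}$, with all eigenvalues above one assigned to $k=0$. Put $b_k=2^{\alpha k/2}\|r_{(k)}\|$ and $e_k=r_{(k)}/\|r_{(k)}\|$, with $0/0=0$. Since $F_r(2^{-k})\le\sum_i\min(1,2^{i+1-k})\|r_{(i)}\|^2$,
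\[
\rho_k\le C\sum_{i\ge0}2^{-c|i-k|}b_i,\qquad c=\min(\alpha,1-\alpha)/2 .
\]
So (B) holds if $(b_k)$ is bounded. Suppose that $\sum_{J\le k\le qJ}b_k\to0$ for one $q>1$. Then the same holds for every $q>1$, and (D) follows from
\[
\sum_{k=J}^{2J}\rho_k\le C\sum_{J/2\le i\le4J}b_i+CJ2^{-cJ/2}\sup_ib_i .
\]
For (a) and (b) we apply Lemma \ref{baire} to the dense set of nonzero finite linear combinations $m^\circ$ of the $\phi_j$, with $m=m^\circ+h$.

\emph{Proof of (a).} As $\alpha/(1+\alpha)=d/(2\ell+d)$, we can choose
\[
\frac\alpha{1+\alpha}<\beta_1<\beta_2<\min\Big(\frac12,\frac d{2s+d}\Big),\qquad q=\beta_2/\beta_1 .
\]
Since (D) fails, there is $c_2>0$ with $\sum_{J\le k\le qJ}b_k\ge c_2$ for infinitely many $J$. For these $J$, let $n=\lceil2^{\alpha J/\beta_1}\rceil$ and
\[
h=c_3n^{-1/2}\sum_{J\le k\le qJ}2^{\alpha k/2}e_k .
\]
Then $\|h\|^2\le Cn^{\beta_2-1}$ and $\|h\|_{W^s}^2\le Cn^{\beta_2(1+2s/d)-1}\to0$.

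We check that $h$ meets the condition in Lemma \ref{locate}(a). If $D(\tau)>\sqrt n$, then $h\T A_\tau h\le n\|h\|_n^2=o_p(\sqrt n)$. If $D(\tau)\le\sqrt n$, then w.h.p.
\[
h\T A_\tau h=n|G_\tau^{-1/2}P_n\delta\psi_\tau h|^2\le4n|P\delta\psi_\tau h|^2+4n|(P_n-P)\delta\psi_\tau h|^2 .
\]
The second term is largest when $D(\tau)=\sqrt n$, where it is $O_p(\sqrt n\|h\|^2)=o_p(1)$. The first is at most $4c_3^2\sum_k2^{\alpha k}\min(1,2^{-k}/\tau)\le Cc_3^2D(\tau)$. So the condition holds for a small $c_3$ that does not depend on $m^\circ$.

Take $g=m^\circ$ and $\tau_0=2^{-J}$. By the choice of $\beta_1$, $n\wh F_g(\tau_0)\le n\tau_0\|m^\circ\|_\cH^2=o\{D(\tau_0)\}$. Hence w.h.p. $c2^{-J}\le\wh\tau\le n^{-1/2}$, with $c$ independent of $m^\circ$. On this range $D_*=o(\sqrt n)$ and $D_*^{1/2}\|h\|\to0$. Lemma \ref{expansion} and the argument for \eqref{finite} yield
\begin{equation}\label{neg}
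\wh\theta_I(\wh\tau)-\wt\theta_I=-\ip r{\cR_{\wh\tau}h}+o_p(n^{-1/2}).
\end{equation}
On the blocks $k\ge J$, the eigenvalues of $\cR_{\wh\tau}$ are at least $c/(1+c)$. Thus $\sqrt n\ip r{\cR_{\wh\tau}h}\ge cc_2c_3/(1+c)$, and Lemma \ref{baire} applies.

\emph{Proof of (b).} Since (B) fails, $b_k\to\infty$ along a subsequence. Along it, choose $a_k\to0$ with $a_k\ge1/k$ and $a_kb_k\to\infty$. Set
\[
n=\lceil a_k2^{(1+\alpha)k}\rceil,\qquad h=(a_k2^{-k})^{1/2}e_k .
\]
Then $\|h\|_\cH^2\le2a_k\to0$. Apply Lemma \ref{locate}(a) to the decomposition $m=m+0$ with $\tau_0=2^{-k}$. Since $n\tau_0=o\{D(\tau_0)\}$, w.h.p. $\wh\tau\ge c2^{-k}$. Again $D_*=o(\sqrt n)$ and $D_*^{1/2}\|h\|\to0$, so \eqref{neg} holds. Now $\sqrt n\ip r{\cR_{\wh\tau}h}\ge ca_kb_k\to\infty$.

\emph{Proof of (c).} Choose $s'$ with $s<s'<d/4$. Use the construction of Lemma \ref{leverage} with
\[
N=\lceil n^{1/(2s'+d)}\rceil,\qquad a^2=N^d(\log n)/n,\qquad M=(\log n)^{2/\alpha},\qquad\gamma=M^{-3}.
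\]
Its hypotheses hold, and $(f,m)\to(f^\circ,m^\circ)$ in $\mathcal F\times W^s$. Since $\tau^*=o(a^2)$, that lemma gives $\tau^*\|m_{\tau^*}\|_\cH^2\ge ca^2$. So $\wh\tau\le\tau^*$ w.h.p., by Lemma \ref{locate}(b). Since $F_m(\tau^*)\le Ca^2$, Lemma \ref{locate}(a) gives $D(\wh\tau)=O_p(N^d\log n)$. So $\wh\tau\ge\tau_*$ w.h.p. Lemma \ref{leverage} now shows that
\[
\wh\theta_I(\wh\tau)-\wt\theta_I\ge cn^{-3s'/(2s'+d)}(\log n)^{-8/\alpha}-o_p(n^{-1/2}).
\]
The exponent $3s'/(2s'+d)$ is less than $1/2$, and Lemma \ref{baire} applies. \qed

\subsection*{F. Proof of Proposition \ref{gcv}}

Let $\tau_0=n^{-1/(2+\alpha)}$, so that $n\tau_0^2=D(\tau_0)$, and write $\sigma_\eps^2=V(Y\mid X)$. We have $\|\cR_\tau m\|=O(\tau)$, so \eqref{normal} and Lemma \ref{design} give $\|R_{\tau_0}m\|_n=O_p(\tau_0)$. By Lemmas \ref{expansion}(d) and \ref{trace}, uniformly for $\tau_{\min}\le\tau\le\tau_0$,
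\[
|R_\tau y|^2=|\eps|^2-\sigma_\eps^2\tr(2A_\tau-A_\tau^2)+o_p\{D(\tau)\}+O_p\{D(\tau_0)\}.
\]
Since $|\eps|^2/n_1\to\sigma_\eps^2$ and $\tr A_\tau\le CD(\tau)=o(n)$,
\[
{\rm GCV}(\tau)=|\eps|^2+\sigma_\eps^2\tr A_\tau^2+o_p\{D(\tau)\}+O_p\{D(\tau_0)\}.
\]
If $\tau_{\rm G}\le\tau_0$, compare its criterion with that of $\tau_0$ and use $\tr A_\tau^2\ge cD(\tau)$. In all cases we obtain $D(\tau_{\rm G})=O_p\{D(\tau_0)\}$, and therefore $\sqrt n\tau_{\rm G}\to\infty$ in probability. Lemma \ref{expansion} on $[n^{-1/2},1]$ gives
\[
\wh\theta_I(\tau_{\rm G})-\theta=-\ip r{\phi_j}\frac{\tau_{\rm G}}{\mu_j+\tau_{\rm G}}+O_p(n^{-1/2}),
\]
which proves the claim. If $P(\delta=0)>0$, then $r\neq0$, so some $\ip r{\phi_j}$ is nonzero. \qed

\begin{thebibliography}{99}

\bibitem[Bickel and Ritov(2003)]{br} Bickel, P. J. and Ritov, Y. (2003). Nonparametric estimators which can be ``plugged-in''. \emph{Ann. Statist.} 31, 1033--1053.

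\bibitem[Billingsley(1999)]{bill} Billingsley, P. (1999). \emph{Convergence of Probability Measures}, 2nd ed. Wiley.

\bibitem[Castillo and Nickl(2013)]{cn} Castillo, I. and Nickl, R. (2013). Nonparametric Bernstein--von Mises theorems in Gaussian white noise. \emph{Ann. Statist.} 41, 1999--2028.

\bibitem[Castillo and Rousseau(2015)]{cr} Castillo, I. and Rousseau, J. (2015). A Bernstein--von Mises theorem for smooth functionals in semiparametric models. \emph{Ann. Statist.} 43, 2353--2383.

\bibitem[Cattaneo et al.(2019)]{cjm} Cattaneo, M. D., Jansson, M. and Ma, X. (2019). Two-step estimation and inference with possibly many included covariates. \emph{Rev. Econ. Stud.} 86, 1095--1122.

\bibitem[Chen and Shiau(1994)]{chenshiau} Chen, H. and Shiau, J.-J. H. (1994). Data-driven efficient estimators for a partially linear model. \emph{Ann. Statist.} 22, 211--237.

\bibitem[Cheng(1994)]{cheng} Cheng, P. E. (1994). Nonparametric estimation of mean functionals with data missing at random. \emph{J. Amer. Statist. Assoc.} 89, 81--87.

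\bibitem[Edmunds and Triebel(1996)]{et} Edmunds, D. E. and Triebel, H. (1996). \emph{Function Spaces, Entropy Numbers, Differential Operators}. Cambridge University Press.

\bibitem[Hahn(1998)]{hahn} Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. \emph{Econometrica} 66, 315--331.

\bibitem[Han and Ding(2026)]{handing} Han, F. and Ding, P. (2026). Imputation is all you need: double robustness, semiparametric efficiency, and automatic covariate balance for estimating the average treatment effect. arXiv:2609.38692.

\bibitem[Hirshberg et al.(2019)]{hmz} Hirshberg, D. A., Maleki, A. and Zubizarreta, J. R. (2019). Minimax linear estimation of the retargeted mean. arXiv:1901.10296.

\bibitem[Liu et al.(2017)]{liu} Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

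\bibitem[Minsker(2017)]{minsker} Minsker, S. (2017). On some extensions of Bernstein's inequality for self-adjoint operators. \emph{Statist. Probab. Lett.} 127, 111--119.

\bibitem[Mou et al.(2023)]{mou} Mou, W., Ding, P., Wainwright, M. J. and Bartlett, P. L. (2023). Kernel-based off-policy estimation without overlap: instance optimality beyond semiparametric efficiency. arXiv:2301.06240.

\bibitem[Newey and Robins(2018)]{nr} Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

\bibitem[Ray and van der Vaart(2020)]{ray} Ray, K. and van der Vaart, A. (2020). Semiparametric Bayesian causal inference. \emph{Ann. Statist.} 48, 2999--3020.

\bibitem[Rice(1986)]{rice} Rice, J. (1986). Convergence rates for partially splined models. \emph{Statist. Probab. Lett.} 4, 203--208.

\bibitem[Robins et al.(2009)]{robins09} Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.} 3, 1305--1321.

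\bibitem[Szab\'o et al.(2013)]{szabo} Szab\'o, B. T., van der Vaart, A. W. and van Zanten, J. H. (2013). Empirical Bayes scaling of Gaussian priors in the white noise model. \emph{Electron. J. Stat.} 7, 991--1018.

\bibitem[Triebel(2006)]{triebel} Triebel, H. (2006). \emph{Theory of Function Spaces III}. Birkh\"auser.

\bibitem[Tuo and Zou(2024)]{tuo} Tuo, R. and Zou, L. (2024). Asymptotic theory for linear functionals of kernel ridge regression. arXiv:2403.04248.

\bibitem[Wahba(1985)]{wahba} Wahba, G. (1985). A comparison of GCV and GML for choosing the smoothing parameter in the generalized spline smoothing problem. \emph{Ann. Statist.} 13, 1378--1402.

\bibitem[Wang and Kim(2021)]{wk} Wang, H. and Kim, J. K. (2021). Statistical inference after kernel ridge regression imputation under item nonresponse. arXiv:2102.00058.

\end{thebibliography}

\end{document}
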